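# Shrinking a decision tree is hard for a simple reason

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zantema and Bodlaender proved that it is NP-complete to decide whether the function of a given decision tree can be computed by a tree with at most $k$ internal nodes.

We give a short new proof by reduction from vertex cover. A graph is coded by the function that accepts its edges and all subsets of a set of $M$ new attributes. The minimal tree size of this function, divided by $M$ and rounded down, is the vertex cover number of the graph.

Unlike earlier proofs, the argument needs no analysis of the shape of a tree. The lower bound inspects one leaf at a time and compares three instances.

## 1 Introduction

A decision tree classifies an instance by testing attributes until it arrives at a leaf. Trees of very different sizes may compute the same function; such trees are called *equivalent*. Zantema and Bodlaender [11] showed that the following problem is NP-complete, even for binary attributes and a binary classification:

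> Input: a decision tree $T$ and an integer $k$. Question: is some tree with at most $k$ internal nodes equivalent to $T$?

Our aim is a simpler proof of this theorem.

The proof in [11] uses the function that accepts exactly the edges of a graph. Three inductions express its minimal tree size as an optimum over all orderings of the vertices. After a large clique is added, this optimum is estimated in terms of independent sets in graphs of degree at most three. Sieling [9] later proved that approximation within any constant factor is NP-hard as well.

The simplest earlier proof known to us is due to Koch, Strassle and Tan [6, Section 5]. They pad the edge function with $\ell$ private copies of each vertex. For a graph with $n$ vertices, $m$ edges and vertex cover number $\tau$, they place the minimal size between $(\ell+1)(\tau+m)$ and $(\ell+1)(\tau+m)+mn$. Their lower bound follows a path through the tree, partitions the edges among the subtrees that branch off, and counts the attributes relevant in each subtree. Their subsequent paper [7] simplifies the extension to trees that make errors, but takes both bounds for exact trees from [6].

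We keep the coding of edges from [11]. From [6] we keep the plan of testing a vertex cover first and padding until the remaining costs are negligible. What is new is the padding, and the lower bound that it permits. We add a single set $Y$ of attributes, unrelated to the graph, and accept

> the edges of the graph, and all subsets of $Y$.

For an edge $e$ and $y\in Y$, both $e$ and $\{y\}$ are accepted, while $e\cup\{y\}$ is rejected. So a tree must see both $y$ and a vertex of $e$ before it rejects this union. For fixed $y$, the leaves at which this happens therefore yield a vertex cover, with one vertex for each leaf. Different elements $y$ need different leaves, so there are at least $\tau\cdot\#Y$ rejecting leaves. This is the whole lower bound. It uses no induction, no ordering of vertices and no decomposition into subtrees.

Covering problems are a classical source of hardness for finding small hypotheses consistent with a training set [4, 3], and for minimizing disjunctive normal forms [1]. Our way of reading a cover from the leaves is in that tradition. With a training set, however, a hypothesis is free on unseen instances. Here all covers have to give trees for one and the same total function.

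Section 2 fixes notation and Section 3 proves the theorem. The only result we assume there is the NP-completeness of vertex cover [5]. Section 4 notes a consequence for approximation.

## 2 Basic definitions

Let $A$ be a finite set of binary *attributes*. We identify an *instance* with the set $S\subseteq A$ of attributes that have value 1.

A *decision tree* is a leaf $0$, a leaf $1$, or an expression $p(T,U)$, where $p\in A$ and $T,U$ are decision trees. At $p(T,U)$ an instance $S$ goes left to $T$ if $p\in S$, and right to $U$ otherwise. A tree *accepts* $S$ if $S$ reaches a leaf $1$, and *rejects* it otherwise. Two trees are *equivalent* if they accept the same instances.

We write $\mathsf{size}(T)$ for the number of internal nodes of $T$, so $T$ has $\mathsf{size}(T)+1$ leaves. For a function $f$ from instances to $\{0,1\}$, the least size of a tree computing $f$ is denoted by $\mathsf{minsize}(f)$.

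For a set $W=\{p_1,\ldots,p_j\}\subseteq A$, listed in any order, we abbreviate

$$W(T,U)=p_1(T,p_2(T,\ldots p_j(T,U)\ldots)),$$

with $\emptyset(T,U)=U$. This tree behaves as $T$ on instances that meet $W$, and as $U$ on all others. Its size is $\#W\cdot(1+\mathsf{size}(T))+\mathsf{size}(U)$.

For a leaf $\lambda$, let $P(\lambda)$ be the set of attributes at which the path from the root to $\lambda$ goes left. We use one property of these sets:

> $(*)$ If $S$ reaches $\lambda$, then $P(\lambda)\subseteq S$, and every $S'$ with $P(\lambda)\subseteq S'\subseteq S$ reaches $\lambda$ too.

Indeed, where the path goes left the tested attribute lies in both $S$ and $S'$, and where it goes right the attribute lies in neither.

## 3 The main result

Let $V$ be a set of $n$ *vertices*, and let $E$ be a family of $m$ non-empty subsets of $V$, called *edges*. The theorem needs only graphs, in which every edge has two elements. A *cover* is a subset of $V$ that meets every edge, and $\tau$ is the least size of a cover.

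Let $Y$ be a set of $M=mn^2+2n+1$ new attributes, and put $A=V\cup Y$. Define $f$ by

> $f(S)=1$ if and only if $S\in E$ or $S\subseteq Y$.

The next two lemmas show that

$$M\tau\;\le\;\mathsf{minsize}(f)\;<\;M(\tau+1).$$

**Lemma 1** *From a cover $C$ one can construct in polynomial time a tree $T_C$ that computes $f$ and has size less than $M(\#C+1)$.*

**Proof:** Let $R$ be the tree that tests the vertices in a fixed order, rejects as soon as the answers agree with no edge, and accepts if all $n$ answers agree with some edge. Thus $R$ accepts $S$ exactly when $S\cap V\in E$. Each internal node of $R$ lies on the path of one of the $m$ edges. Hence $\mathsf{size}(R)\le mn$, and $R$ can be built in polynomial time.

The tree $Y(0,R)$ accepts exactly the edges, and the tree $V(0,1)$ accepts exactly the subsets of $Y$. Every edge meets $C$, and no subset of $Y$ does. Therefore

$$T_C=C\bigl(Y(0,R),\,V(0,1)\bigr)$$

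computes $f$. Since $\#C\le n$, its size is at most

$$\#C\cdot(1+M+mn)+n\;\le\;M\cdot\#C+mn^2+2n\;<\;M(\#C+1).\qquad\Box$$

**Lemma 2** *Every tree $U$ that computes $f$ has size at least $M\tau$.*

**Proof:** For $y\in Y$, let $L_y$ be the set of rejecting leaves $\lambda$ of $U$ such that $P(\lambda)\cap Y=\{y\}$ and $P(\lambda)$ contains a vertex. Pick one vertex from $P(\lambda)$ for each $\lambda\in L_y$, and let $C_y$ be the set of picked vertices.

We claim that $C_y$ is a cover. Let $e$ be an edge. The instance $e\cup\{y\}$ is neither an edge nor a subset of $Y$, so it reaches a rejecting leaf $\lambda$. The accepted instances $e$ and $\{y\}$ cannot reach $\lambda$. By $(*)$, the set $P(\lambda)$ is therefore contained in $e\cup\{y\}$, but neither in $e$ nor in $\{y\}$. So $\lambda\in L_y$, and the vertex picked for $\lambda$ lies in $e$. This proves the claim.

The sets $L_y$ are pairwise disjoint by definition. Since $f(\emptyset)=1$, at most $\mathsf{size}(U)$ of the $\mathsf{size}(U)+1$ leaves reject. Hence

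$$\mathsf{size}(U)\;\ge\;\sum_{y\in Y}\#L_y\;\ge\;\sum_{y\in Y}\#C_y\;\ge\;M\tau.\qquad\Box$$

**Theorem 3** *For a decision tree $T$ with binary attributes and binary classification, and an integer $k$, it is NP-complete to decide whether $T$ has an equivalent tree of size at most $k$.*

**Proof:** For membership in NP, guess a tree $U$ of size at most $\min(k,\mathsf{size}(T))$ and check equivalence as follows (see also [10]). The trees differ exactly when some instance reaches a leaf of $T$ and a leaf of $U$ that have different labels. Two given leaves are reached by a common instance exactly when their two paths, taken together, do not require any attribute to be both 1 and 0. All pairs of leaves can thus be checked in polynomial time.

For hardness we use that it is NP-complete to decide, for a graph $(V,E)$ and an integer $t$, whether $\tau\le t$ [5]. The set $V$ is itself a cover, so Lemma 1 constructs a tree $T=T_V$ for $f$ in polynomial time. Put $k=M(t+1)-1$.

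If $\tau\le t$, then Lemma 1, applied to a smallest cover, gives a tree equivalent to $T$ of size at most $k$. If $\tau\ge t+1$, then by Lemma 2 every tree equivalent to $T$ has size at least $M(t+1)>k$. $\Box$

## 4 Concluding remarks

The proof rests on the decision to accept the subsets of $Y$. If only the edges were accepted, the tree $Y(0,R)$ would deal with all the padding once, at the top. For our function, every tree pays for the padding at least $\tau$ times.

Zantema and Bodlaender asked whether the minimal size can be approximated within a constant factor. Sieling [9] showed that this is impossible unless $\mathrm{P}=\mathrm{NP}$, and larger factors have been excluded under stronger assumptions; see [7]. Since our lemmas allow edges of any size, they give a logarithmic factor under $\mathrm{P}\ne\mathrm{NP}$ alone, without a separate amplification step.

For this we need the hardness of approximating set cover [8, 2], which in our terminology reads as follows. There is a constant $c_0>0$ such that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm finds a cover of size at most $c_0\ln(n+m)\cdot\tau$ for all sufficiently large set systems $(V,E)$.

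**Corollary 4** *Let $c=c_0/8$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm turns every decision tree of size $s\ge1$ into an equivalent tree whose size is within a factor $\rho=\max(1,c\ln s)$ of the minimum.*

**Proof:** Suppose such an algorithm exists. Given $(V,E)$ with $E\neq\emptyset$, apply it to $T_V$, which has size $s<M(n+1)\le(n+m)^4$. By Lemma 1 the output $U$ has size less than $\rho M(\tau+1)\le2\rho M\tau$. Compute the $M$ covers $C_y$ from the proof of Lemma 2. Their sizes sum to at most $\mathsf{size}(U)$, so the smallest has size at most $2\rho\tau$. For large $n+m$ we have $2\rho\le c_0\ln(n+m)$, and hence $\mathrm{P}=\mathrm{NP}$. $\Box$

Our results concern exact equivalence. The papers [6, 7] also treat learning with a constant error rate, which we have not considered.
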